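# Can MoTEF Be Tuned Without Knowing the Network? The Critical Spectral Gap of Compressed Momentum Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** MoTEF (Islamov, Gao and Stich, 2024) is a decentralized method that compresses two messages per round, one for the model and one for the momentum tracker. Its theory scales the stepsize with the cube of the spectral gap $\rho$, while its experiments reuse one tuning on very different networks. We ask on which networks a given tuning converges. For a range of tunings defined without reference to the network, we determine the critical spectral gap up to an absolute constant. It is the sum of two terms. The first comes from negative curvature and vanishes for convex losses. The second comes from an interaction of the two compressors and survives convexity. As a result, **every tuning diverges on some least-squares problem with four clients**. The second term disappears if either message is exact or the tracker's compressor is unbiased up to scale. In those cases one tuning serves all networks when the losses are convex. For convex losses and general contractive compressors, the largest safe stepsize in our range scales as $\rho^{1/5}$.

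## 1 Introduction

Decentralized training lets clients fit a common model by exchanging messages with their neighbors only. Compression shortens these messages, and gradient tracking corrects for differences between the local datasets. MoTEF [1] combines both with momentum and Error Feedback, and it supports any contractive compressor.

Its guarantee uses a stepsize of order at most $\alpha\rho^3/L$, where $\alpha$ is the compression quality and $L$ is the smoothness constant. The spectral gap $\rho$ is a global quantity that no client observes directly. Yet the topology experiment in [1, Section 4.2] succeeds with the same parameters on five graphs whose gaps range from $0.012$ to $0.755$. This suggests a question:

> *On which networks does a fixed tuning of MoTEF converge? Can it be all of them?*

One might expect convexity to be enough, as it is without compression. This turns out to be false. Our contributions are as follows.

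- We identify an explicit critical gap $\rho_\star$. MoTEF converges on every instance when $\rho\gg\rho_\star$, and it diverges on some instance when $\rho\ll\rho_\star$.
- For convex losses, we show that compressing either message alone imposes no condition on the network, but compressing both does. Using Rand-K for the tracker removes the condition, even if the model uses Top-K.
- Under the Polyak–Łojasiewicz (PŁ) condition, we determine the linear rate up to a constant factor in the exponent.

### 1.1 Related works

**Compressed gradient tracking.** The analyses of C-GT [2], BEER [3], DoCoM [4] and MoTEF [1] all restrict the stepsize by a power of $\rho$. The graph-independent parameters in [5] require a sufficiently long horizon. The spectral dependence of uncompressed tracking is studied in [6, 7], and tight results for centralized Error Feedback appear in [8]. We know of no earlier necessary condition on the network that arises from compressing both messages.

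**Network-independent stepsizes.** For convex losses and exact messages, NIDS [9] and gradient tracking [10, 11] admit stepsizes of order $1/L$. The complexity of the latter is $\tilde O(L/\mu+\rho^{-2})$ under strong convexity [11]. The closest compressed methods are LEAD [12] and COLD [13], which treat strongly convex losses and send a single message. Accelerated compressed gossip [14] improves the dependence on $\rho$ but uses its value.

**Proof techniques.** We use the primal–dual form of gradient tracking and a small-gain argument, both as in [15]. Comparing gradients at many time lags is the idea behind Zames–Falb multipliers [16], used in optimization by [17]. Our proof assigns a different lag to each band of the graph spectrum.

**Table 1.** Order of the largest guaranteed stepsize, for $\alpha\le1/2$. Here $L_-$ bounds the negative curvature, so $L_-=0$ for convex losses. Our rows use a gossip stepsize of order $\alpha$ and are sharp within the range (1).

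| Method | Compressors | Stepsize |
|---|---|---|
| MoTEF [1], BEER [3] | contractive | $\alpha\rho^3/L$ |
| BEER **[this work]** | contractive | $\alpha\min\{\rho^{1/3}/L,\ \rho/\sqrt{LL_-}\}$ |
| MoTEF **[this work]** | contractive | $\alpha\min\{\rho^{1/5}/L,\ \rho/\sqrt{LL_-}\}$ |
| MoTEF **[this work]** | one message exact, or tracker unbiased up to scale | $\alpha\min\{1/L,\ \rho/\sqrt{LL_-}\}$ |

## 2 Problem setup

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $f^\star=\inf f>-\infty$.

**Assumption 1.** The mixing matrix $W$ is symmetric and doubly stochastic. Its spectral gap is $\rho=1-|\lambda_2(W)|>0$, with eigenvalues ordered by modulus.

**Definition 1.** A possibly random map $\mathcal C$ is *$\alpha$-contractive*, where $0<\alpha\le1$, if $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$. It is *unbiased up to scale* if also $\mathbb E\,\mathcal C(x)=\alpha'x$ for a constant $\alpha'\in(0,1]$.

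Top-K is contractive. Rand-K and rescaled random dithering are also unbiased up to scale. Every call uses fresh randomness.

**Assumption 2.** Each $f_i$ is $L$-smooth, and $f_i+\frac{L_-}{2}\|\cdot\|^2$ is convex, where $0\le L_-\le L$.

The choice $L_-=L$ adds nothing to smoothness.

**Assumption 3.** Given the past, each local stochastic gradient is unbiased and has variance at most $\sigma^2$.

**Assumption 4** (only for linear rates). For some $0<\mu\le L$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$.

## 3 The algorithm and theoretical analysis

We store the clients' vectors as the columns of $d\times n$ matrices. The local gradients form $\nabla F(X)$, and their stochastic estimates form $\tilde\nabla F(X)$. MoTEF starts from $H^0=X^0=x^0\mathbf 1^\top$ and $G^0=V^0=M^0=\tilde\nabla F(X^0)$, and iterates

$$
\begin{aligned}
X^{t+1}&=X^t+\gamma H^t(W-I)-\eta V^t,\\
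H^{t+1}&=H^t+\mathcal C_x(X^{t+1}-H^t),\\
M^{t+1}&=(1-\lambda)M^t+\lambda\tilde\nabla F(X^{t+1}),\\
V^{t+1}&=V^t+\gamma G^t(W-I)+M^{t+1}-M^t,\\
G^{t+1}&=G^t+\mathcal C_v(V^{t+1}-G^t).
\end{aligned}
$$

The compressors act on columns and have parameters $\alpha_x,\alpha_v$. They coincide in [1]. A *tuning* is a triple with $\gamma,\lambda\in(0,1]$ and $\eta>0$. Setting $\lambda=1$ gives BEER.

### 3.1 Notation

Throughout, $c>0$ is a sufficiently small absolute constant, and $C$ denotes large absolute constants. A tuning is *admissible* if

$$\gamma\le c\min\{\alpha_x,\alpha_v\},\qquad \eta L\le c\min\{\lambda,\gamma\}.\tag{1}$$

This condition does not involve the network. Up to constants, it includes the MoTEF tunings in the theorems of [1]. Put $\beta_x=\sqrt{1-\alpha_x}/\alpha_x$ and $\beta_v=\sqrt{1-\alpha_v}/\alpha_v$. The **critical gap** is $\rho_\star=\rho_{\rm curv}+\rho_{\rm comp}$, where

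$$\rho_{\rm curv}=\frac{\eta\sqrt{LL_-}}{\gamma},\qquad \rho_{\rm comp}=\frac{(\eta L)^3\min\{\lambda,\gamma\}^2\,\beta_x^2\beta_v^2}{\gamma}.$$

With $\bar x^t=\frac1nX^t\mathbf 1$, we measure the error by

$$\mathcal E_t=\mathbb E\Big[\|\nabla f(\bar x^t)\|^2+\tfrac{L^2}{n}\|X^t-\bar x^t\mathbf 1^\top\|_{\rm F}^2\Big].$$

Finally, let $F^0=f(x^0)-f^\star$ and $\zeta^2=\frac1n\|\nabla F(X^0)\|_{\rm F}^2$.

### 3.2 Convergence of MoTEF above the critical gap

**Theorem 1** (Convergence of MoTEF). *Let Assumptions 1–3 hold. If the tuning is admissible and $\rho_\star\le c\rho$, then for every $T$,*

$$\sum_{t=0}^Te^{\delta t}\mathcal E_t\le(\eta L\rho)^{-C}\Big(LF^0+\zeta^2+\sigma^2\sum_{t=0}^Te^{\delta t}\Big)$$

*with $\delta=0$. Under Assumption 4, the bound also holds with*

$$\delta=c\min\Big\{\eta\mu,\ \frac{\gamma^2\rho^2}{\eta L}\Big\}.$$

*If $\mathcal C_v$ is unbiased up to scale, the hypothesis $\rho_\star\le c\rho$ can be weakened to $\rho_{\rm curv}\le c\rho$.*

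**Remark.** With exact gradients the errors are summable, and under the PŁ condition they decay linearly. Noise adds a floor proportional to $\sigma^2$. We have not optimized that floor, and [1] gives a better one for its much smaller stepsizes.

### 3.3 Divergence of MoTEF below the critical gap

**Theorem 2** (Divergence of MoTEF). *Fix an admissible tuning and $\rho\in(0,1]$. In each case below, there is a four-client network with gap $\rho$ on which $\mathcal E_t$ is unbounded. The losses are quadratics satisfying Assumption 2, their average is strongly convex, and $\sigma=0$.*

*(a) If $\rho\le c\rho_{\rm curv}$, this happens with exact messages and $d=2$.*

*(b) If $\rho\le c\rho_{\rm comp}$, this happens with convex losses, fixed deterministic compressors and $d=7$. When $\alpha_x=\alpha_v$, one may take $\mathcal C_x=\mathcal C_v$.*

**Corollary 3** (Tuning without the network). *Let $\sigma=0$.*

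*(a) Suppose the losses are convex, and either one message is exact or $\mathcal C_v$ is unbiased up to scale. Then every admissible tuning gives $\mathcal E_t\to0$ on every network.*

*(b) For every $L>0$, every $\alpha<1$ and every tuning, admissible or not, MoTEF diverges on some four-client network with $L$-smooth convex quadratics and one $\alpha$-contractive compressor.*

**Discussion of the mechanism.** The intuition for Theorem 2(b) is as follows. Across a weak link, heterogeneous curvature makes the average model oscillate slowly and with little damping. The model compressor can turn this slow motion into fast errors. These shake the gradients and create large tracker increments. The tracker compressor can then turn those increments back into a slow error that drives the oscillation. The loop needs both compressors, and its last step needs bias.

### 3.4 Iteration complexity of MoTEF

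**Proposition 4.** *For every admissible tuning, $\rho\in(0,1]$ and $\mu\le L$, there are $L$-smooth, $\mu$-strongly convex quadratics on a network with gap $\rho$ for which, with exact messages and gradients, $\mathcal E_t$ is not $O(e^{-6\delta_0t})$. Here $\delta_0=\min\{\eta\mu,\gamma^2\rho^2/(\eta L)\}$.*

**Corollary 5.** *Let Assumptions 1, 2 and 4 hold, with $\sigma=0$ and $\alpha_x=\alpha_v=\alpha\le1/2$. Under the best admissible tuning, the worst-case coefficient of $\log(1/\varepsilon)$ in the iteration count is*

$$\Theta\bigg(\frac{L}{\mu\alpha\rho^{1/5}}+\frac{\sqrt{L(\mu+L_-)}}{\mu\alpha\rho}\bigg).$$

*If $\mathcal C_v$ is unbiased up to scale, the same holds with $\rho^{1/5}$ replaced by $1$.*

The corresponding coefficient in [1] is $L/(\mu\alpha\rho^3)$. Our lower bounds concern MoTEF, not all algorithms.

## 4 Conclusion and Outlook

An admissible tuning of MoTEF depends on the network for two reasons: negative curvature, and feedback between the two compressors. Both thresholds are sharp. Choosing a tracker compressor that is unbiased up to scale removes the second.

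The compressor in Theorem 2(b) is built for the purpose. It shows that contractivity alone cannot give a network-independent guarantee, but whether Top-K exhibits the same instability remains open. So do the sharp noise floor and the thresholds outside the range (1).

## References

1. R. Islamov, Y. Gao, S. Stich. Towards faster decentralized stochastic optimization with communication compression. arXiv:2405.20114, 2024.
2. Y. Liao, Z. Li, K. Huang, S. Pu. A compressed gradient tracking method for decentralized optimization with linear convergence. arXiv:2205.12623, 2022.
3. H. Zhao, B. Li, Z. Li, P. Richtárik, Y. Chi. BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression. NeurIPS, 2022.
4. C.-Y. Yau, H.-T. Wai. DoCoM: Compressed decentralized optimization with near-optimal sample complexity. TMLR, 2023.
5. W. Liu et al. Compressed decentralized momentum stochastic gradient methods for nonconvex optimization. arXiv:2508.04950, 2025.
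6. A. Koloskova, T. Lin, S. Stich. An improved analysis of gradient tracking for decentralized machine learning. NeurIPS, 2021.
7. S. Alghunaim, H. Cai, A. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.
8. D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
9. Z. Li, W. Shi, M. Yan. A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. IEEE Trans. Signal Process., 2019.
10. S. Alghunaim, E. Ryu, K. Yuan, A. Sayed. Decentralized proximal gradient algorithms with linear convergence rates. IEEE Trans. Autom. Control, 2021.
11. H. Li, Z. Lin, Y. Fang. Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization. JMLR, 2022.
12. X. Liu, Y. Li, R. Wang, J. Tang, M. Yan. Linear convergent decentralized optimization with compression. ICLR, 2021.
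13. J. Zhang, K. You, L. Xie. Innovation compression for communication-efficient distributed optimization with linear convergence. IEEE Trans. Autom. Control, 2023.
14. S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.
15. A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optim., 2017.
16. G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control, 1968.
17. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

## A Missing proofs for convergence

Write $h=\eta L$, $k=\eta L_-$, $p=\gamma\rho$ and $\nu=\min\{\lambda,\gamma\}$. We fix a small absolute constant $c_1$ and then take $c\le c_1$ small. The symbol $\lesssim$ hides absolute constants independent of both. Put

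$$\theta=\min\{32h,\ c_1p^2/h\}.$$

Admissibility and $\sqrt{hk}\le cp$ give

$$\theta\le\min\{p,\lambda,\alpha_x/2,\alpha_v/2\},\qquad \theta\lesssim\sqrt{c_1}\,p,\qquad k\le\theta/32.$$

### A.1 MoTEF as a system of filters

Let $\Lambda$ denote right multiplication by $\gamma(I-W)$, written on the left. It vanishes on consensus matrices, and its other eigenvalues lie in $[p,2\gamma]\subset(0,1]$. Its spectral projections are denoted by $P_{<\ell}$, $P_{\ge\ell}$ and so on.

All sequences vanish at negative times. For $t\ge0$ define

$$x^t=X^t-X^0,\quad v^t=\eta V^t,\quad q^t=X^t-H^t,\quad r^t=\eta(V^t-G^t),$$
$$g^t=\eta(\nabla F(X^t)-\nabla F(X^0)),\quad m^t=(1-\lambda)m^{t-1}+\lambda g^t,\quad u^t=\eta M^t-m^t.$$

The difference $u^t-\eta\nabla F(X^0)$ is $\eta$ times a convex combination of gradient errors. Its second moment is therefore at most $n\eta^2\sigma^2$.

Let $B$ be the backward shift. Define the commuting operators

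$$D_j=1-B^j,\quad D=D_1,\quad S_j=1+B+\dots+B^{j-1},$$
$$R=(1-(1-\Lambda)B)^{-1},\quad \Gamma=BR^2D,\quad \Phi=\lambda(1-(1-\lambda)B)^{-1}.$$

Then $D_j=S_jD$, $m=\Phi g$ and $g-m=\frac{1-\lambda}{\lambda}Dm$. The updates become

$$x=BR(\Lambda q-v),\qquad v=R\big(D(m+u)+B\Lambda r\big).\tag{2}$$

Consequently $x=y+x_m+x_q+x_r$, where

$$y=-\Gamma(g+u),\quad x_m=\Gamma(g-m),\quad x_q=BR\Lambda q,\quad x_r=-B^2R^2\Lambda r.$$

We write $|\cdot|$ for the Frobenius norm. Take summable weights with $w_0=1$ and $0\le w_t\le e^{\delta'}w_{t-1}$, where $|\delta'|\le\theta$. For sequences set

$$\langle a,a'\rangle=\sum_{t\ge0}w_t\,\mathbb E\langle a^t,a'^t\rangle,\qquad \|a\|^2=\langle a,a\rangle,\qquad\|a\|_\Lambda^2=\langle a,\Lambda a\rangle.$$

The letter $K$ denotes any quantity bounded by $(h\rho)^{-C}n\eta^2(LF^0+\zeta^2+\sigma^2\sum_tw_t)$. In particular, $\|D_ju\|^2\le Ke^{\theta j}$.

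We have $\|B\|\le e^{\theta/2}$, and $(1-a)e^{\theta/2}\le1-a/2$ for $\theta\le a\le1$. Thus $\|R\|\le2/a$ on an eigenspace of $\Lambda$ with eigenvalue $a>0$. Since $RD=1-B\Lambda R$,

$$\|\Lambda R\|,\ \|RD\|,\ \|\Phi\|\lesssim1,\qquad \|g-m\|\lesssim\|Dg\|/\lambda\le c\|Dx\|.\tag{3}$$

Contractivity gives $\|q\|\le\sqrt{1-\alpha_x}\,\|Bq+Dx\|$, and likewise for $r$. Hence

$$\|q\|\le4\beta_x\|Dx\|,\qquad\|r\|\le4\beta_v\|Dv\|.\tag{4}$$

Here and in the next two lemmas the norms are assumed finite. Lemma 8 verifies this for the weights that we need.

### A.2 Differences at a fixed lag

**Lemma 6.** *For a sequence $a$, let $\hat y=-\Gamma a$. Then*

$$3\|\hat y\|_\Lambda^2+2\langle\hat y,a\rangle\le\delta'\|\hat y\|^2+\frac{\|a\|^2}{100h}.$$

*Proof.* Let $z=-B^2\Lambda R^2a$. Direct substitution gives

$$\hat y^{t+1}-\hat y^t=-2\Lambda\hat y^t-\Lambda z^t-a^t=-((RD)^2a)^t,\qquad z^{t+1}-z^t=\Lambda\hat y^t.$$

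For $Z^t=|\hat y^t|^2+|z^t|^2$, the mixed terms in $\hat y$ and $z$ cancel. Using $\Lambda^2\preceq\Lambda$,

$$Z^{t+1}-Z^t\le-3\langle\hat y^t,\Lambda\hat y^t\rangle-2\langle\hat y^t,a^t\rangle+|((RD)^2a)^t|^2.$$

Take the weighted sum. Since $Z^0=0$ and $w_{t-1}-w_t\ge-\delta'w_t$, the left side is at least $-\delta'\|\hat y\|^2-\theta\|z\|^2$. Finally, $\|z\|\lesssim\|a\|/p$ and $1+\theta/p^2\le2c_1/h$. ∎

For $j\ge1$ and $0\le\ell\le h$, define

$$y_{j,\ell}=D_j(y+P_{<\ell}x_r),\qquad E_{j,\ell}=h\|D_jx_q\|^2+h\|D_jP_{\ge\ell}x_r\|^2+\ell\|S_jr\|^2+Ke^{\theta j}.$$

**Lemma 7.** *We have*

$$\|y_{j,\ell}\|_\Lambda^2+\|D_jg\|^2/h\lesssim\theta\|D_jx\|^2+E_{j,\ell}.\tag{5}$$

*If $\delta'=-\theta$, then also*

$$\theta\|D_jx\|^2+\|D_jg\|^2/h\lesssim E_{j,\ell}.\tag{6}$$

*Proof.* Apply Lemma 6 to $a=D_j(g+u)+B\Lambda S_jP_{<\ell}r$. Then

$$\hat y=y_{j,\ell}=D_jx-o,\qquad\text{where } o=D_j(x_m+x_q+P_{\ge\ell}x_r).$$

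Because $D_jx_m=\frac{1-\lambda}{\lambda}B(RD)^2\Phi D_jg$,

$$h\|o\|^2\lesssim c^2\|D_jg\|^2/h+E_{j,\ell}.\tag{7}$$

Cocoercivity of the gradient of the convex, $2L$-smooth function $f_i+\frac{L_-}{2}\|\cdot\|^2$ gives

$$2\langle D_jx,D_jg\rangle\ge\|D_jg\|^2/(2h)-4k\|D_jx\|^2.$$

For times $t<j$, this compares $X^t$ with $X^0$. We bound the remaining terms by Young's inequality, using $k\le\theta/32\le h$ and $\ell\le h$:

$$
\begin{aligned}
2|\langle o,D_jg\rangle|&\le\|D_jg\|^2/(8h)+8h\|o\|^2,\\
4k\|D_jx\|^2&\le\tfrac\theta4\|\hat y\|^2+8h\|o\|^2,\\
2|\langle\hat y,D_ju\rangle|&\le\tfrac\theta4\|\hat y\|^2+Ke^{\theta j},\\
2|\langle\hat y,B\Lambda S_jP_{<\ell}r\rangle|&\le\|\hat y\|_\Lambda^2+C\ell\|S_jr\|^2,\\
\|a\|^2/(100h)&\le3\|D_jg\|^2/(100h)+CE_{j,\ell}.
\end{aligned}
$$

Together with (7), these yield

$$\|\hat y\|_\Lambda^2+\|D_jg\|^2/(4h)\le(\delta'+\theta/2)\|\hat y\|^2+CE_{j,\ell}.$$

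Both claims follow from $\hat y=D_jx-o$, the bound $\theta\le32h$, and (7). ∎

Now fix $T$, and modify the run by sending exact model messages after time $T$. Then $q^t=0$ for $t>T$, while $\mathcal E_0,\dots,\mathcal E_T$ are unchanged. The tracker stays compressed.

**Lemma 8.** *In the modified run, all the sequences above have finite norm for the weights $e^{-\theta t}$.*

*Proof.* First use the weights $e^{-\theta t}\mathbf 1_{t\le T'}$. From (2) and (3),

$$\|Dv\|\lesssim\|Dm\|+\gamma\|r\|+K^{1/2}.\tag{8}$$

By (4) and $\gamma\beta_v\le c$, this implies $\|r\|\lesssim\beta_v\|Dg\|+K^{1/2}$. Hence $E_{1,0}\lesssim h\|q\|^2+c^2\|Dg\|^2/h+K$. Since $q$ has finite support, (6) bounds $\|Dx\|$ uniformly in $T'$.

Let $T'\to\infty$. For the limiting weights $\|B\|<1$, so $x=(1-B)^{-1}Dx$ has finite norm. The other sequences follow from smoothness, the bound on $r$, and (2). ∎

From now on we use $w_t=e^{\delta t}$ for $t\le T$ and $w_t=e^{\delta T-\theta(t-T)}$ for $t>T$. Here $\delta$ is as in Theorem 1, so $0\le\delta\le\theta$. All norms are finite by Lemma 8.

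### A.3 Compression errors and disagreement

**Lemma 9.** *We have $\|Dv\|^2\lesssim(p^2+h^2\nu^2\beta_x^2)\|Dx\|^2+K$. In particular,*

$$\gamma^2\|q\|^2+\|r\|^2+\alpha_v^{-2}\|Dv\|^2\lesssim c^2\|Dx\|^2+K.\tag{9}$$

*Proof.* By (3),

$$\|D_jx_q\|\lesssim e^{\theta j/2}\min\{1,j\gamma\}\|q\|,\qquad\|D_jx_r\|\lesssim e^{\theta j/2}j\|r\|.$$

So (5) with $\ell=0$, together with $h\theta\le c_1p^2$, gives

$$\|D_jg\|\lesssim e^{\theta j/2}\Big(\sqrt{c_1}\,pj\|Dx\|+h\min\{1,j\gamma\}\|q\|+hj\|r\|+K^{1/2}\Big).\tag{10}$$

Insert this in the identity $Dm=\sum_{j\ge1}\lambda^2(1-\lambda)^{j-1}D_jg$. As $(1-\lambda)e^{\theta/2}\le1-\lambda/2$,

$$\|Dm\|\lesssim p\|Dx\|+h\nu\|q\|+h\|r\|+K^{1/2}.$$

Now apply (8) and (4), absorbing $(\gamma+h)\|r\|\lesssim c\|Dv\|$. Inequality (9) then follows from (1) and (4). ∎

**Lemma 10.** *We have $\|\Lambda x\|^2\lesssim c_1(\|Dx\|^2+\|v\|^2)+K$.*

*Proof.* By (3) and (9), the sequences $\Lambda x_m,\Lambda x_q,\Lambda x_r$ satisfy this bound. It remains to treat $\Lambda y$.

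On eigenvalues at least $\max\{h,p\}$, its norm is $\lesssim\|D(g+u)\|/\max\{h,p\}$. There the claim follows from (10) with $j=1$, and (9).

Cover the remaining positive eigenvalues by bands $[\ell,2\ell)$, where $\ell=p,2p,4p,\ldots<h$. For one band, let $P$ be its projection and choose the lag

$$\tau=\lceil\sqrt h\,\ell^{-3/2}\rceil\le2\sqrt h\,\ell^{-3/2}.$$

Then $\theta\tau\le1$. We have $PD_jy=Py_{j,\ell}$ and

$$y=\frac1\tau\sum_{j=1}^{\tau-1}D_jy+\frac1\tau S_\tau y,\qquad S_\tau y=-BR^2D_\tau(g+u).$$

Since $\|\Lambda R^2P\|\lesssim1/\ell$ and $(\tau\ell)^{-2}\le\ell/h$, inequality (5) gives

$$
\begin{aligned}
\|\Lambda Py\|^2&\lesssim\ell\max_{j\le\tau}\big(\|y_{j,\ell}\|_\Lambda^2+\|D_jg\|^2/h\big)+K\\
&\lesssim c_1(p/\ell)^2\|Dx\|^2+\ell h\|q\|^2+\Theta_\ell(r)+K,
\end{aligned}
$$

where

$$\Theta_\ell(r)=\ell h\|\Lambda R^2P_{\ge\ell}r\|^2+\ell^2\max_{j\le\tau}\|S_jr\|^2.$$

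Summed over the bands, the first two terms are $\lesssim c_1\|Dx\|^2+K$. We bound $\sum_\ell\Theta_\ell(r)$ in two cases.

*General compressor.* Here $\Theta_\ell(r)\lesssim(h/\ell)\|r\|^2$. By (4) and Lemma 9,

$$\sum_\ell\Theta_\ell(r)\lesssim\Big(hp\beta_v^2+\frac{h^3\nu^2\beta_x^2\beta_v^2}{p}\Big)\|Dx\|^2+K\lesssim c\|Dx\|^2+K.$$

This is the only use of $\rho_{\rm comp}\le c\rho$.

*Compressor unbiased up to scale.* Jensen's inequality gives $(1-\alpha')^2\le1-\alpha_v$, so $\alpha'\ge\alpha_v/2$. Write

$$r^t=(1-\alpha')(r^{t-1}+Dv^t)+\xi^t.$$

For $t\ge1$, the $\xi^t$ are martingale differences with $\mathbb E|\xi^t|^2\le2\alpha'\,\mathbb E|r^{t-1}+Dv^t|^2$. Thus $\|\xi\|^2\lesssim\alpha'c^2\|Dx\|^2+K$ by (9). With $A=(1-(1-\alpha')B)^{-1}$, we have $\|A\|\le2/\alpha'$ and

$$r=(1-\alpha')DAv+A\xi.$$

For the first part, (3) and $S_jD=D_j$ give $\sum_\ell\Theta_\ell(DAv)\lesssim h^2\|Av\|^2\lesssim c^2\|v\|^2$.

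For the second part, let $\xi_a$ be the component of $\xi$ at eigenvalue $a>0$. Orthogonality in time gives $\|R\xi_a\|^2\lesssim\|\xi_a\|^2/a$, and $\|S_j\xi\|^2\lesssim\tau\|\xi\|^2$ for $j\le\tau$. Moreover, $\sum_{\ell\le a}\ell\le2a$ and $\sum_\ell\ell^2\tau\lesssim\sum_\ell\sqrt{h\ell}\lesssim h$. Therefore

$$\sum_\ell\Theta_\ell(A\xi)\lesssim h\|\xi\|^2/\alpha'^2\lesssim c^2\|Dx\|^2+K.\qquad∎$$

### A.4 Descent

**Lemma 11.** *We have $\|v\|^2\lesssim\|\Lambda x\|^2+c^2\|Dx\|^2+K$.*

*Proof.* Let $b^t=\eta(\nabla F(X^t)-M^t)$. By (3), $\|b\|^2\lesssim c^2\|Dx\|^2+K$. Let $\pi^t=v^t-\eta M^t$. Then $\pi^0=0$ and $\pi^{t+1}-\pi^t=-\Lambda(v^t-r^t)$, so the columns of $\pi^t$ sum to zero. Define

$$\psi^t=\eta\sum_i\big(f_i(X_i^t)-f^\star\big)+\langle\pi^t,x^t\rangle,\qquad\phi^t=n\eta\big(f(\bar x^t)-f^\star\big)\ge0.$$

Smoothness and $Dx^{t+1}=-v^t+\Lambda(q^t-x^t)$ give

$$
\begin{aligned}
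\psi^{t+1}-\psi^t&\le\langle v^t+b^t,Dx^{t+1}\rangle+\tfrac h2|Dx^{t+1}|^2-\langle v^t-r^t,\Lambda x^{t+1}\rangle\\
&\le-\tfrac12|v^t|^2+C\big(|\Lambda x^t|^2+|\Lambda x^{t+1}|^2+|b^t|^2+\gamma^2|q^t|^2+|r^t|^2\big).
\end{aligned}\tag{11}
$$

Summation by parts gives

$$\sum_tw_t\mathbb E(\psi^t-\psi^{t+1})\le n\eta F^0+\sum_tw_t\mathbb E\big(\delta\phi^t+2\theta|\psi^t-\phi^t|\big).\tag{12}$$

We bound the last two terms at a fixed time and drop the index. Let $x_\perp=X-\bar x\mathbf 1^\top$, so that $|x_\perp|\le|\Lambda x|/p$. By smoothness,

$$\theta|\psi-\phi|\le\theta|v+b||x_\perp|+\tfrac{\theta h}2|x_\perp|^2\lesssim\sqrt{c_1}\,\big(|v+b|^2+|\Lambda x|^2\big).$$

Suppose now that $\delta>0$. Put $\bar g=\frac1n\nabla F(X)\mathbf 1$, for which $n\eta^2\|\bar g\|^2\le|v+b|^2$. Averaging the upper and lower quadratic bounds of $f_i$ at $X_i$ gives, for every $z$,

$$f(\bar x)-f(z)\le\langle\bar g,\bar x-z\rangle+\tfrac{L_-}2\|z-\bar x\|^2+\tfrac Ln|x_\perp|^2.$$

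Let $z$ be the endpoint of the gradient flow of $f$ from $\bar x$ at time $t_0=1/(2(\mu+L_-))$, and put $\Delta=f(\bar x)-f(z)$. Cauchy–Schwarz gives $\|z-\bar x\|^2\le t_0\Delta$. Hence $\Delta\lesssim t_0\|\bar g\|^2+\frac Ln|x_\perp|^2$. The PŁ condition gives $\Delta\ge\mu t_0(f(\bar x)-f^\star)$. It follows that

$$\eta\mu\phi\lesssim|v+b|^2+h(\eta\mu+k)|x_\perp|^2.$$

Since $\delta\le c\eta\mu$, $\delta h\le cp^2$ and $hk\le c^2p^2$, we get $\delta\phi\lesssim c(|v+b|^2+|\Lambda x|^2)$.

Insert both bounds in (12), combine with (11) and (9), and absorb the small multiple of $\|v\|^2$. ∎

**Proof of Theorem 1.** Let $Q=\|v\|^2+\|\Lambda x\|^2<\infty$. The model update and (4) give $\|Dx\|^2\lesssim Q$. Lemmas 10 and 11 then give $Q\lesssim c_1Q+K$, so $Q\lesssim K$. Finally,

$$n\eta^2\mathcal E_t\lesssim\mathbb E|v^t+b^t|^2+(h/p)^2\,\mathbb E|\Lambda x^t|^2,\qquad\sum_tw_t\le(1+1/\theta)\sum_{t\le T}e^{\delta t}.$$

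The claimed bound follows. ∎

## B Missing proofs for divergence and complexity

### B.1 The network

Label four clients by $(i,j)\in\{\pm1\}^2$, and set

$$W_{(i,j),(i',j')}=\tfrac14\big(1+(1-\rho)ii'\big).$$

This matrix has gap $\rho$. The patterns $1,i,j,ij$ are eigenvectors of $\Lambda$, with eigenvalues $0,p,\gamma,\gamma$.

Take quadratic losses and $x^0=0$. Let $A$ be $\eta$ times their block Hessian. Write $\hat x(z)=\sum_tx^tz^{-t}$, $s=z-1$ and $\Phi=\lambda z/(s+\lambda)$. Then (2) becomes

$$N(z)\hat x=-zu^0+\Lambda(s+\Lambda)\hat q-\Lambda\hat r,\qquad N(z)=(s+\Lambda)^2+s\Phi A.\tag{13}$$

The vector $u^0=\eta\nabla F(X^0)$ can be chosen freely through the linear terms of the losses.

**Lemma 12.** *Suppose $f$ is strongly convex and $N(z_0)$ is singular for some $|z_0|>1$. Then, for suitable linear terms, $\mathcal E_t$ is unbounded with exact messages.*

*Proof.* Otherwise $x^t$ is bounded for every real $u^0$, and (13) holds at $z_0$. This makes $N(z_0)$ surjective, a contradiction. ∎

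### B.2 Proof of Theorem 2(a)

Let $k_0=k/16$. Give $\eta f_{(i,j)}$ the Hessian

$$\begin{pmatrix}k_0&i\sqrt{k_0h}\\ i\sqrt{k_0h}&h/2\end{pmatrix},\qquad i=\pm1.$$

Its eigenvalues lie in $[-k_0,h]$, and the average Hessian is positive definite. The subspace in which client $(i,j)$ holds $(x_1,ix_2)$ is invariant. On it,

$$\frac{\det N}{s^2\Phi^2}=\Big(\frac s\Phi+k_0\Big)\Big(\frac{(s+p)^2}{s\Phi}+\frac h2\Big)-k_0h.$$

This tends to $+\infty$ as $s\downarrow0$. At $s=k_0/4$ we have $1/\Phi\le1+s/\lambda\le1.02$. Since $p\le\sqrt{hk}/64$, the two factors are then at most $1.3k_0$ and $0.6h$, so the expression is negative. It therefore has a positive root $s$, and Lemma 12 applies. ∎

### B.3 Proof of Theorem 2(b)

This proof uses only

$$\gamma,\lambda\le1,\qquad\gamma\beta_x,\gamma\beta_v\le c,\qquad h\le c\nu,\qquad 0<p\le c\,h^3\nu^2\beta_x^2\beta_v^2.\tag{14}$$

The next lemma shows how an error aligned with one increment permits an error of any phase in a second coordinate.

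**Lemma 13.** *Let $0<\alpha<1$ and $\beta=\sqrt{1-\alpha}/\alpha$. Suppose that complex numbers satisfy $d_1\ne0$, $a_1=\beta d_1/4$, $|a_2|\le|a_1|$ and $|d_2|\le|d_1|/2$. Then*

$$|a_1|^2+|a_2|^2<(1-\alpha)\big(|a_1+d_1|^2+|a_2+d_2|^2\big).$$

*Proof.* The bracket is at least $|a_1|^2+|a_2|^2+(1+\beta/4)|d_1|^2$. So it suffices that $(1-\alpha)(1+\beta/4)>\alpha\beta^2/8$. This is equivalent to $8\alpha+2\sqrt{1-\alpha}>1$, which holds. ∎

**The losses.** Put $\varphi=2p/h\le1$. On $\mathbb C^3\times\mathbb R\cong\mathbb R^7$, define

$$\eta f_{(i,j)}(x)=\tfrac h4|\sqrt\varphi\,x_1+ix_2|^2+\tfrac h2|x_3|^2+\tfrac{h_0}2x_4^2+(u_0+iu_1+ju_2)x_4.$$

Here $i,j=\pm1$ are still the client labels. The parameters $h_0\in(0,h)$ and $u_0,u_1,u_2$ are chosen below. These losses are convex and $L$-smooth, and their average is strongly convex.

We first prescribe the errors $q^t,r^t$ and then find compressors that produce them. In the first three coordinates, every vector at client $(i,j)$ has the form $(x_1,ix_2,jx_3)$. This gives two decoupled blocks:

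- a slow block $(x_1,x_2)$, on which $\Lambda=\operatorname{diag}(0,p)$;
- a fast block $x_3$, on which $\Lambda=\gamma$.

By Lemma 12, we may assume that $N(z)$ is invertible for all $|z|>1$.

In each block we seek a solution proportional to $z^t$, initially with $|z|=1$. Its amplitudes must satisfy

$$(s+\Lambda)x=\Lambda q-v,\qquad(s+\Lambda)v=\Lambda r+s\Phi Ax.\tag{15}$$

The forward increments have amplitudes $sx$ and $sv$.

**The slow block.** Let $z$ have argument $\omega=p\sqrt\varphi$. Then $p^3=h\omega^2/2$, $|s|\le p$ and $\frac12\le|\Phi|\le1$. Set $q_2=r_1=0$. For any scalar $\chi$, equations (15) are solved by

$$sx_1=-v_1=-\tfrac h2\sqrt\varphi\,\Phi\chi,\qquad x_2=(1+p\Phi/s)\chi,\qquad v_2=-(s+p)x_2,$$
$$r_2=-\frac\chi p\Big[(s+p)^2+\Phi\Big(ps+2p^2+\frac h2\cdot\frac{s^2+\omega^2}{s}\Big)\Big].$$

Here $\chi=\sqrt\varphi\,x_1+x_2$. As $|s|\asymp\omega$ and $s^2+\omega^2=O(\omega^3)$, the square bracket is $O(p^2)$. This cancellation is the resonance.

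Normalize so that $|sx_1|=1$. Then $|\chi|\asymp(hp)^{-1/2}$, and

$$|r_2|\lesssim\sqrt{p/h},\qquad|sv_2|\lesssim p\sqrt{p/h}.\tag{16}$$

Finally, set $q_1=\beta_xsx_1/4$. This error does not affect (15), because $\Lambda$ annihilates it.

**The fast block.** Let $z'$ have argument $\omega'=\max\{\lambda,\gamma\}$, and define $s',\Phi'$ accordingly. For $a\in\{\lambda,\gamma\}$,

$$|s'+a|^2=(1-a)|s'|^2+a^2\asymp\omega'^2.$$

In particular, $|\Phi'|\asymp\lambda/\omega'$. Set $q_3=\beta_x/4$ and $r_3=\beta_vs'v_3/4$. Equations (15) become

$$(s'+\gamma-\gamma\beta_vs'/4)v_3=s'\Phi'hx_3,\qquad(s'+\gamma)x_3+v_3=\gamma q_3.$$

By (14), the first gives $|v_3|\asymp h\lambda|x_3|/\omega'$. The second then gives $|x_3|\asymp\gamma\beta_x/\omega'$. Hence

$$|s'x_3|\lesssim\gamma\beta_x\le c,\qquad|s'v_3|\asymp h\nu\beta_x.\tag{17}$$

**Contractivity.** For the model, apply Lemma 13 with increments $(sx_1,s'x_3)$ and errors $(q_1,q_3)$. For the tracker, apply it with increments $(s'v_3,sv_2)$ and errors $(r_3,r_2)$. The hypotheses hold because (14), (16) and (17) give

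$$|r_2|\lesssim\sqrt c\,h\nu\beta_x\beta_v\lesssim\sqrt c\,|r_3|,\qquad|sv_2|\lesssim\sqrt c\,p\beta_v|s'v_3|\le c|s'v_3|.$$

Both conclusions of Lemma 13 are strict. Multiply $z$ and $z'$ by a common factor $\varrho>1$ close to one, and recompute the amplitudes. By continuity, the resulting growing solution satisfies, at every client,

$$|q^{t+1}|^2<(1-\alpha_x)|q^t+Dx^{t+1}|^2,\qquad|r^{t+1}|^2<(1-\alpha_v)|r^t+Dv^{t+1}|^2,\tag{18}$$

with a margin proportional to $\varrho^{2t}$.

Now start from the actual initialization. Prescribe $\varepsilon$ times these errors for $t\ge1$, with no errors in coordinate 4. By (13), the only pole of each block's response outside the closed unit disc is its driving frequency. So the first three coordinates equal $\varepsilon$ times the growing solution, plus $\varepsilon\cdot o(\varrho^t)$.

Therefore $\bar x^t$ diverges. Moreover, (18) holds after some time independent of $\varepsilon$, since coordinate 4 only enlarges the right sides.

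**Fixed compressors.** At step $t\ge1$, coordinate 4 of a compressor input at client $(i,j)$ has the form

$$u_0Q_0(h_0)+iu_1Q_1(h_0)+ju_2Q_2(h_0).$$

By induction on the updates, the three polynomials have exact degree $t-1$ for the model and exact degree $t$ for the tracker. Also, $Q_0(0)=-1$ for the model, while $Q_0(0)=0$ for the tracker.

These expressions are thus nonzero polynomials in $(h_0,u_0,u_1,u_2)$, and they are pairwise distinct over times, clients and channels. There are countably many, so a generic choice of the parameters makes all their values nonzero and distinct.

Because the values are nonzero, a small $\varepsilon$ makes (18) hold at the finitely many early steps too. Because they are distinct, each input identifies its time, client and channel.

Define each compressor on its countable set of inputs by subtracting the prescribed error, $q^t$ or $r^t/\eta$. Let it be the identity elsewhere. It is contractive by (18), and by induction MoTEF follows the divergent run. The two input sets are disjoint, so a single map suffices when $\alpha_x=\alpha_v$. ∎

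### B.4 Remaining proofs

**Proof of Corollary 3.** Part (a) is Theorem 1, because the relevant threshold is zero. For (b), replace $L$ by a smaller value and $\alpha$ by a larger value below one, so that $h\le c\nu$ and $\gamma\beta_x=\gamma\beta_v\le c$. Both changes only shrink the class of instances. Then (14) holds for all sufficiently small $\rho$, and Section B.3 applies. ∎

**Proof of Proposition 4.** Use the network of Section B.1 and the Hessian $\operatorname{diag}(\mu,L)$ at every client. Then $\det N$ has the factors $s+\eta\mu\Phi$ and $(s+p)^2+sh\Phi$. Both are positive at $s=0$. For $-2h\le s\le0$, we have $1\le\Phi<2$.

The first factor is therefore negative at $s=-2\eta\mu$. If $p^2/h<\eta\mu$, then $p<h$, and the second factor is negative at $s=-2p^2/h$. In either case, $N$ is singular at some $z_0\in(1-2\delta_0,1)$.

Suppose that $\mathcal E_t=O(e^{-6\delta_0t})$ for all linear terms. Then $x^t$ approaches its limit at rate $O(e^{-3\delta_0t})$. So $\hat x$ extends analytically to $|z|>e^{-3\delta_0}$, $z\ne1$, a region that contains $z_0$. As in Lemma 12, equation (13) makes $N(z_0)$ surjective, a contradiction. ∎

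**Proof of Corollary 5.** Here $\beta_x=\beta_v\asymp1/\alpha$. Admissibility gives $h\le\nu\le\gamma\le\alpha$. By Theorem 2, convergence on every instance therefore requires

$$h=O(\alpha\rho^{1/5})\qquad\text{and}\qquad h\sqrt{L_-/L}=O(\alpha\rho).$$

To apply these conditions with a prescribed $\mu$, we must check the strong convexity constants of the two examples. These are $L_-/16$ in Section B.2, and $p/\eta$ in Section B.3 if we choose $h_0>h/2$.

By Proposition 4, the coefficient is always

$$\Omega\Big(\frac{L}{\mu h}+\frac h{p^2}\Big)=\Omega\Big(\frac{\sqrt{L/\mu}}{\alpha\rho}\Big).$$

If $L_-\le16\mu$, this already gives the second term of the corollary. Otherwise the example of Section B.2 satisfies Assumption 4, and the resulting bound on $h$ gives that term.

The first term follows from $L/(\mu h)$ whenever $h=O(\alpha\rho^{1/5})$. Any other tuning satisfies (14), so it can converge on the whole class only if $p/\eta<\mu$. In that case $h/p^2>L/(\mu p)\ge L/(\mu\alpha\rho)$, which is at least the first term.

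For the upper bound, choose

$$\gamma=c\alpha,\qquad h=c'\alpha\min\Big\{\rho^{1/5},\ \rho\sqrt{L/(\mu+L_-)}\Big\},\qquad\lambda=h/c,$$

with a sufficiently small absolute constant $c'$. This tuning is admissible and satisfies $\rho_\star\le c\rho$, so Theorem 1 gives the stated complexity.

If $\mathcal C_v$ is unbiased up to scale, replace $\rho^{1/5}$ by $1$ in this choice. The lower bound for the first term then follows from $h\le\alpha$. The argument for the second term used only exact messages, so it is unchanged. ∎
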